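\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,latexsym,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\begin{document}
\sloppy

\title{The Minimax Error Rate of Top Feasible-Arm Subset Identification with Many Arms and Limited Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle
\begin{abstract}
We determine, to first order in the number $K$ of arms, the best worst-case exponential rate for identifying the top $m$ feasible arms of a constrained bandit with a fixed budget. For cost gap $\Delta_c$ and reward gap $\Delta$, the rate is $\min\{8\Delta_c^2/K,\,2\Delta^2/\max(m,K-m)\}$. One algorithm attains it without knowing either gap, and matching lower bounds hold for Bernoulli arms with small gaps and for Gaussian arms with any gaps. The rate is at least $16(\ln K+1)$ times the one proved by Chang for constrained successive accept or reject. A second algorithm has an explicit bound for every $K$, in which Chang's prefactor $2K^2$ is replaced by $m$.
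\end{abstract}

\section{Introduction}

We study a bandit with $K$ arms in which each play returns a reward and a cost in $[0,1]$. An arm is feasible if its mean cost is at most $\tau$. After at most $H$ plays we must name the $m$ feasible arms with the largest mean rewards, or all feasible arms if there are fewer than $m$.

Let $\Delta_c$ be the smallest distance from a mean cost to $\tau$, and let $\Delta$ be the reward gap between the $m$th and the $(m+1)$st feasible arms. The main theorem of Chang~\cite{chang} bounds the error probability of ``constrained successive accept or reject (CSAR)'' by
\begin{equation}
\label{chang}
2K^2\exp\Bigl(-\frac{(H-K)\Delta_{\min}}{K(\ln K+1)}\Bigr),\qquad
\Delta_{\min}=\min\Bigl\{\frac{\Delta_c^2}{2},\frac{\Delta^2}{8}\Bigr\}.
\end{equation}
The logarithm is easy to remove: by Hoeffding's inequality, uniform sampling has the rate (the coefficient of $-H$ in the exponent) $\min\{2\Delta_c^2,\Delta^2\}/K$. Our aim is the \emph{best} rate that can be guaranteed in terms of the two gaps. We show that, to first order in $K$ and uniformly in $m$, it is
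\begin{equation}
\label{gamma}
\Gamma=\min\Bigl\{\frac{8\Delta_c^2}{K},\frac{2\Delta^2}{M}\Bigr\},\qquad M=\max\{m,K-m\}.
\end{equation}
This lies between $16(\ln K+1)$ and $32(\ln K+1)$ times the rate in~(\ref{chang}). When the rewards are the bottleneck, selecting half of the arms is thus twice as fast in the worst case as selecting one.

We prove three results. ``Windowed successive accept or reject (WSAR)'' has the rate $16\Delta_{\min}/(K+O(\ln K))$, with a finite-time bound for all $K$, $m$, and $H\geq K$ (Theorem~\ref{thm:wsar}). ``Audited successive accept or reject (ASAR)'' has the rate $(1-O(K^{-1/8}))\Gamma$ (Theorem~\ref{thm:asar}, our main result). Neither algorithm is told the gaps. Finally, neither constant in~(\ref{gamma}) can be increased, even for algorithms that are told the gaps (Theorem~\ref{thm:lower}).

CSAR descends from the elimination schemes of~\cite{audibert} and~\cite{bubeck}. Among constrained problems, Faizal and Nair~\cite{faizal} give a gap-dependent fixed-budget bound for $m=1$, with a lower bound for two arms. Linear and grouped models for a single best feasible arm are treated in~\cite{bian} and~\cite{mukherjee}. Katz-Samuels and Scott~\cite{katz} handle general $m$ at fixed confidence. The reduction of Balagopalan \emph{et al.}~\cite{fc2fb} turns fixed-confidence guarantees into fixed-budget ones, with an exponent of order $H/\log H$. These results use all the individual gaps and can be stronger than ours when the gaps are widely spread (see Section~\ref{sec:conc}), but they do not identify the worst-case rate.

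Sharp constants are known for some problems with a single attribute. Malloy and Nowak~\cite{malloy} recover $s$ anomalous coordinates with $\log s$ divided by a Kullback--Leibler divergence samples per coordinate, and prove a matching bound for coordinate-wise procedures. Hassidim \emph{et al.}~\cite{hassidim} find one $\varepsilon$-best arm with asymptotically $K\ln(1/\delta)/(2\varepsilon^2)$ samples, which is optimal among elimination algorithms. These are the closest antecedents of the first term in~(\ref{gamma}) and of its second term for $m=1$. Khair and Komiyama~\cite{khair} obtain the leading constant for the unconstrained best arm relative to the sum of inverse squared gaps. We know of no earlier result with the dependence on $M$ in~(\ref{gamma}), even without a constraint.

We borrow three ideas. A wrong elimination requires an arm to cross many competitors at once, which is exploited in~\cite{wang} and~\cite{khair}. Geometrically shrinking active sets turn $\ln K$ into $\ln m$, as in~\cite{evendar} and~\cite{kaly}. Choosing the allocation so as to test the current guess goes back to Chernoff~\cite{chernoff}.

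\section{Top Feasible-Arm Subset Identification: Algorithms}

\subsection{Preliminaries}

Let $A$ be the set of arms, $K=|A|\geq 2$, and $1\leq m\leq K$. The reward--cost pairs of arm $a$ are i.i.d.\ in $[0,1]^2$ with mean $(\mu(a),C(a))$, and different arms are independent. Let $A_f=\{a: C(a)\leq\tau\}$, and let $\mu_{(1)}\geq\mu_{(2)}\geq\cdots$ be the mean rewards in $A_f$. Put
\[
\Delta_c=\min_{a\in A}|C(a)-\tau|,\qquad
\Delta=\begin{cases}\mu_{(m)}-\mu_{(m+1)}&\text{if }|A_f|>m,\\ \infty&\text{otherwise.}\end{cases}
\]
We assume that $\epsilon=\min\{\Delta_c,\Delta/2\}$ is positive, and note that $\Delta_{\min}=\epsilon^2/2$. The solution $S^*$ consists of the $\min\{m,|A_f|\}$ feasible arms with the largest mean rewards. Its members are called \emph{good}. We write $t_+=\max\{t,0\}$.

The \emph{error} of a pair of sample means is $Z_a=\max\{|\hat\mu(a)-\mu(a)|,|\hat C(a)-C(a)|\}$. For $n$ samples, Hoeffding's inequality~\cite{hoeff} gives
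\begin{equation}
\label{hoeff}
\Pr(2nZ_a^2\geq t)\leq 4e^{-t},\qquad t\geq 0.
\end{equation}
Also, for at most $K$ independent events, each of probability at most $\pi$, and an integer $v\geq1$,
\begin{equation}
\label{many}
\Pr(\text{at least $v$ of them occur})\leq\binom{K}{v}\pi^v\leq (eK\pi/v)^v.
\end{equation}

Suppose that we have estimates on a set $B\subseteq A$ and a quota $m'\geq0$. Rank the empirically feasible arms of $B$ by decreasing $\hat\mu$, with all ties broken by a fixed order. The \emph{plug-in solution} $\hat S$ of $(B,m')$ is the set of those with rank at most $m'$. An arm of $B$ is \emph{mislabelled} if it belongs to exactly one of $\hat S$ and $S^*$. For an integer $u\geq1$, the \emph{$u$-window} of $(B,m')$ is the union of
\begin{itemize}
\item the $u$ arms of $B$ with the smallest $|\hat C(a)-\tau|$ (all of $B$ if $|B|\leq u$), and
\item the empirically feasible arms whose rank lies in $(m'-u,m'+u]$.
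\end{itemize}
The window has at most $3u$ arms.

We call $(B,m')$ \emph{consistent} if $m'=m-|S^*\setminus B|$. In that case $B$ has at most $m'$ good arms, and exactly $m'$ if $|A_f|\geq m$. If in addition all errors in $B$ are below $\epsilon$, then no arm is mislabelled.

\subsection{Constrained Successive Accept or Reject: Issues}

A better analysis of CSAR, with the schedule of~\cite{chang}, cannot reach~(\ref{gamma}). Let $\tau=1/2$ and let every cost be Bernoulli with mean $1/2+\Delta_c$. The first phase plays each arm about $H/(K\ln K)$ times. If exactly one arm then looks feasible, CSAR accepts it. By Cram\'er's theorem, this limits its rate to about $2\Delta_c^2/(K\ln K)$ for small $\Delta_c$.

There are three sources of loss. First, the initial decision rests on too small a part of the budget. Second, an arm can be settled after merely crossing $\tau$, which takes a deviation of $\Delta_c$. If it also had to look more decisive than many other arms, it would need a deviation of nearly $2\Delta_c$. Third, all active arms are played equally often, even when the data show on which side of the solution an undetected mistake would have to lie. WSAR removes the first two losses, and ASAR removes all three.

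\subsection{Windowed Successive Accept or Reject}

Let $R$ be the least positive integer with $3\cdot4^R\geq K$, and let $u_k=4^{R-k}$. In each phase, WSAR settles every arm outside the window.

\medskip
\noindent\textbf{Windowed Successive Accept or Reject (WSAR)}
\begin{itemize}
\item[1.] \textbf{Initialization:} Take integers $0=n_0<n_1\leq\cdots\leq n_R$. Set $A^1=A$ and $T=\emptyset$.
\item[2.] \textbf{Loop for $k=1,\dots,R$}
\begin{itemize}
\item[2.1] Play each arm of $A^k$ another $n_k-n_{k-1}$ times and estimate its means from all its $n_k$ samples. Set $m_k=m-|T|$.
\item[2.2] \textbf{Deactivation:} Let $A^{k+1}$ be the $u_k$-window of $(A^k,m_k)$ if $k<R$, and $\emptyset$ if $k=R$.
\item[2.3] \textbf{Accept or Reject:} Add to $T$ the arms of the plug-in solution of $(A^k,m_k)$ that are not in $A^{k+1}$.
\end{itemize}
\item[3.] \textbf{Output:} Return $T$.
\end{itemize}

\subsection{Audited Successive Accept or Reject}

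ASAR labels the arms provisionally after a short pilot phase. It then tests these labels repeatedly with fresh samples. The few arms that disagree most with their pilot estimates are \emph{audited}, that is, played so often that their means are essentially known. A mislabelled arm can therefore escape only by repeating its pilot error in every phase.

The audited arms also guide the allocation. If the only undetected mistakes are wrong rejections, the true reward gap lies above the current cut-off $\theta$. If they are wrong acceptances, it lies below. ASAR measures the room $p$ above $\theta$ and the room $q$ below it, and divides its plays accordingly.

The algorithm has an integer parameter $J$. Set
\[
u=2\Bigl\lfloor \frac{K}{J^4}\Bigr\rfloor,\qquad
n=\Bigl\lfloor\frac{H}{J(J+9)M}\Bigr\rfloor,\qquad
\kappa=\frac12\sqrt{\frac KM}\geq\frac12 .
\]
Let $\psi$ be linear on $[0,\frac12]$ and on $[\frac12,1]$, with $\psi(0)=0$, $\psi(\frac12)=M/K$, and $\psi(1)=1$. To audit an arm is to estimate its means from $J^4n$ fresh plays. Below, $T$, $D$, and $V$ hold the provisionally accepted, the provisionally rejected, and the audited arms.

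\medskip
\noindent\textbf{Audited Successive Accept or Reject (ASAR)}
\begin{itemize}
\item[1.] \textbf{Initialization:} Play every arm $Jn$ times to obtain $\hat\mu^0$, $\hat C^0$, and the plug-in solution $\hat S$ of $(A,m)$. Let $V$ be the $u$-window of $(A,m)$ and audit its arms. Set $T=\hat S\setminus V$ and $D=A\setminus(\hat S\cup V)$. With $\min\emptyset=\infty$ and $\max\emptyset=-\infty$, fix
\[
\alpha=\min_{a\in T}\hat\mu^0(a),\quad
\beta=\max_{a\in D,\,\hat C^0(a)\leq\tau}\hat\mu^0(a),\quad
y=\min_{a\in T\cup D}\frac{|\hat C^0(a)-\tau|}{\kappa}.
\]
\item[2.] \textbf{Loop for $k=1,\dots,J$}
\begin{itemize}
\item[2.1] \textbf{Allocation:} Set $m_k=m-|T|$. If at least $m_k$ arms of $V$ are feasible according to their audits, let $\theta$ be the $m_k$th largest audited reward among them, and set
\[
p=\min\{y,(\alpha-\theta)_+\},\quad q=\min\{y,(\theta-\beta)_+\},\quad s=\frac{p}{p+q}.
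\]
If $\theta$ is undefined or $p+q=0$, set $s=1/2$.
\item[2.2] Give the weight $\omega^k_a=\psi(s)$ to each $a\in D$ and $\omega^k_a=\psi(1-s)$ to each $a\in T$. Play each such arm $n+\lfloor Jn\omega^k_a\rfloor$ times, and form $\hat\mu^k(a)$ and $\hat C^k(a)$ from these plays only.
\item[2.3] \textbf{Deactivation:} Move from $T\cup D$ to $V$ the $u$ arms with the largest discrepancy $\max\{|\hat\mu^k(a)-\hat\mu^0(a)|,|\hat C^k(a)-\hat C^0(a)|\}$, and audit them.
\end{itemize}
\item[3.] \textbf{Output:} Return $T$ together with the plug-in solution of $(V,m-|T|)$ computed from the audits.
\end{itemize}
\medskip

Every arm of $T$ has pilot rank at most $m-u$, so $m_k\geq1$ throughout.

\section{Performance Analysis}

Both upper bounds rest on the following deterministic property of the window.

\begin{lem}
\label{lem:window}
Let $(B,m')$ be consistent and let $a\in B$ lie outside its $u$-window. Suppose that $0\leq z<\Delta_c$ and that fewer than $u$ arms of $B\setminus\{a\}$ have error greater than $z$. Then:
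\begin{itemize}
\item[(i)] $|\hat C(a)-\tau|\geq\Delta_c-z$.
\item[(ii)] If $a\in\hat S$ and $|A_f|>m$, then $\hat\mu(a)\geq\mu_{(m)}-z$.
\item[(iii)] If $a\notin\hat S$ and $\hat C(a)\leq\tau$, then $|A_f|>m$ and $\hat\mu(a)\leq\mu_{(m+1)}+z$.
\item[(iv)] If $a$ is mislabelled, then $Z_a\geq2\epsilon-z$.
\end{itemize}
\end{lem}

\begin{IEEEproof}
Any $u$ arms of $B\setminus\{a\}$ include an arm $b$ with $Z_b\leq z$, and the feasibility of such an arm is judged correctly.

For (i), choose $b$ among the $u$ arms empirically closest to $\tau$. For (ii), the rank of $a$ is at most $m'-u$ and $B$ has $m'$ good arms. Hence $u$ good arms are empirically infeasible or ranked after $a$. Choosing $b$ among them gives $\hat\mu(a)\geq\hat\mu(b)\geq\mu_{(m)}-z$. For (iii), at least $m'+u$ arms are ranked before $a$, and at least $u$ of them are not good. An arm $b$ chosen among these is feasible, so $|A_f|>m$ and $\hat\mu(a)\leq\hat\mu(b)\leq\mu_{(m+1)}+z$.

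For (iv), if the feasibility of $a$ is misjudged, then (i) gives $Z_a\geq2\Delta_c-z$. Otherwise $a$ is both feasible and empirically feasible, and (ii) or (iii) gives $Z_a\geq\Delta-z$.
\end{IEEEproof}

\subsection{A Bound for Every Number of Arms}

We first choose the schedule of WSAR. Let $K_1=K$, $K_{k+1}=3u_k$ for $1\leq k<R$, and $K_{R+1}=0$. Then $|A^k|\leq K_k$ and $0\leq K_k-K_{k+1}\leq12u_k$. For a parameter $j\in\{1,\dots,R\}$, set
\[
w_k=\Bigl(1+\frac3{u_k}\Bigr)\max\Bigl\{1,\frac kj\Bigr\},\quad
W=\sum_{k=1}^R(K_k-K_{k+1})w_k,\quad
n_k=1+\Bigl\lfloor\frac{(H-K)w_k}{W}\Bigr\rfloor.
\]
The number of plays is at most $\sum_k(K_k-K_{k+1})n_k\leq H$.

To bound $W$, note that $W\leq K+12\sum_ku_k(w_k-1)$ and $u_k(w_k-1)\leq u_k(k-j)_++3R/j$. For $j<R$ we have $\sum_{k>j}u_k(k-j)\leq\frac49u_j\leq\frac{16}{27}4^{-j}K$. Therefore
\begin{equation}
\label{W}
W\leq(1+8\cdot4^{-j})K+36R^2/j,\qquad\text{and}\qquad W\leq\min\{4K,K+36R\}\ \text{ if }j=R.
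\end{equation}

\begin{thm}
\label{thm:wsar}
For all $K\geq2$, $1\leq m\leq K$, $H\geq K$, and $1\leq j\leq R$, the probability that WSAR does not return $S^*$ is at most
\[
m\exp\biggl(-\Bigl(\sqrt{16(H-K)\Delta_{\min}/W}-3\sqrt{j+2}\Bigr)_+^2\biggr).
\]
\end{thm}

\begin{IEEEproof}
Let $h=\sqrt{16(H-K)\Delta_{\min}/W}-3\sqrt{j+2}$. We may assume that $h>0$. A \emph{mistake} is the deactivation of a mislabelled arm. It suffices to show that the first mistake occurs in phase $k$ with probability at most $m2^{-k}e^{-h^2}$.

Fix $k$ and write $u=u_k$ and $L=\frac94(k+2)$, so that $e^{-L}\leq8^{-k}/90$ and $K/u\leq3\cdot4^k$. Since $k+2\leq(j+2)\max\{1,k/j\}$, the schedule gives
\begin{equation}
\label{sched}
2\epsilon\sqrt{2n_k}\,\sqrt{\frac{u}{u+3}}\geq h+2\sqrt L .
\end{equation}
Draw all samples in advance, and for every $a\in A$ let $Z_a$ be the error of its first $n_k$ samples. Let $Y$ be the $u$th largest of these errors, and let $Y_a\leq Y$ be the $u$th largest over $A\setminus\{a\}$.

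\medskip\noindent\textbf{Case $Y\geq\epsilon$:}
By~(\ref{hoeff}) and~(\ref{many}), for $t\geq0$,
\begin{equation}
\label{Ytail}
\Pr\bigl(\sqrt{2n_k}\,Y\geq\sqrt L+t\bigr)\leq\bigl(12e\,4^ke^{-L-t^2}\bigr)^u\leq2^{-k-1}e^{-ut^2}.
\end{equation}
As $u+3\geq4$, (\ref{sched}) implies $\epsilon\sqrt{2n_k}\geq\sqrt L+h/\sqrt u$. This case therefore has probability at most $2^{-k-1}e^{-h^2}$.

\medskip\noindent\textbf{Case $Y<\epsilon$:}
Up to the first mistake, $(A^k,m_k)$ is consistent. If $k=R$, then $u=1$, all errors are below $\epsilon$, and no mistake occurs. If $k<R$, a mistake on $a$ implies $Z_a+Y_a\geq2\epsilon$, by Lemma~\ref{lem:window}(iv) with $z=Y_a$.

Put $U=(\sqrt{2n_k}\,Y_a-\sqrt L)_+$ and $g=2\epsilon\sqrt{2n_k}-\sqrt L>0$. The variable $U$ is independent of $Z_a$, and (\ref{Ytail}) gives $E[e^{uU^2/3}]\leq3/2$. Minimizing over $U$ and then using~(\ref{sched}), we get
\[
(g-U)_+^2+\frac{uU^2}{3}\geq\frac{u\,g^2}{u+3}\geq(h+\sqrt L)^2\geq h^2+L .
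\]
Hence
\[
\Pr(Z_a+Y_a\geq2\epsilon)\leq4E\bigl[e^{-(g-U)_+^2}\bigr]\leq6e^{-h^2-L}.
\]
If $m\leq u$, no arm is accepted in this phase, so $a$ must be good. If $m>u$, then $K\leq mK/u$. In both cases a union bound over at most $mK/u\leq3m4^k$ arms suffices, and it gives at most $\frac m5 2^{-k}e^{-h^2}$. Adding the two cases completes the proof.
\end{IEEEproof}

\medskip
We remark that with $j=R$ the error probability of WSAR is at most~(\ref{chang}) for all $K$ and $H$, including budgets too small for Theorem~\ref{thm:wsar} to be informative. Indeed, a mistake needs an error of at least $\epsilon$ in some phase. Since $W\leq4K$, this has probability at most $4KR\exp(-(H-K)\Delta_{\min}/K)$, and $4KR\leq2K^2$.

\subsection{The Optimal Rate}

Assume that $J\geq40$, $K\geq2J^8$, and $H\geq J^4K$. We check that ASAR respects the budget.

If $\theta$ is defined in a phase, then $|T|\leq m$ and $|D|\leq K-m$, so the weights sum to at most $(K-m)\psi(s)+m\psi(1-s)$. This function is piecewise linear with the values $m$, $M$, and $K-m$ at $s=0,\frac12,1$, so it never exceeds $M$. If $\theta$ is undefined, the weights sum to at most $K\psi(\frac12)=M$.

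Since $K\leq2M$, the pilot uses at most $2MJn$ plays, and step 2.2 uses at most $(J+2)MJn$ plays over all phases. At most $(J+3)u<K$ arms are audited, which takes at most $4(J+3)Mn\leq5MJn$ plays. The total is at most $(J+9)MJn\leq H$.

\begin{thm}
\label{thm:asar}
Let $J\geq40$, $K\geq2J^8$, $1\leq m\leq K$, and $H\geq J^4K$. The probability that ASAR does not return $S^*$ is at most
\[
\max\{K^2,e^{J^5}\}\,\exp\biggl(-\Bigl(1-\frac{21}{J}\Bigr)H\min\Bigl\{\frac{8\Delta_c^2}{K},\frac{2\Delta^2}{\max\{m,K-m\}}\Bigr\}\biggr).
\]
\end{thm}

\begin{IEEEproof}
Set
\[
d=\min\{\Delta,\Delta_c/\kappa\}\leq2\epsilon,\qquad \eta=d/J,\qquad d'=d-4\eta,\qquad x=2J^2nd^2 .
\]
Then $\Gamma=2d^2/M$. The number rounded down in the definition of $n$ is at least $J$, so
\begin{equation}
\label{x}
x\geq\frac{J-1}{J+9}H\Gamma\geq\Bigl(1-\frac{10}J\Bigr)H\Gamma .
\end{equation}
If $x<J^5$, the stated bound exceeds one. We therefore assume that $x\geq J^5$. Since $\frac12\leq M/K\leq1$, we also have
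\begin{equation}
\label{psi}
\psi(s)\geq s\geq s^2,\qquad \psi(s)\geq\frac{2M}K\min\{s,\tfrac12\}\geq\kappa^{-2}\min\{s,\tfrac12\}^2 .
\end{equation}

Let $Z^k_a$ be the error of arm $a$ in phase $k$, where phase $0$ is the pilot. Let $\xi$ be the event that every audit has error at most $\eta$ and that, in each phase $k=0,\dots,J$, fewer than $u/2$ arms have $Z^k_a>\eta$. Until the last step of the proof we argue on $\xi$.

Call an arm \emph{hidden} if the pilot mislabels it and it is currently in $T\cup D$. For a hidden arm put $z_a=Z^0_a-2\eta$. Because $\eta<\epsilon$, the audits judge feasibility correctly. Lemma~\ref{lem:window} applies to the pilot estimates of every arm outside the initial window, with $z=\eta$. Its parts (i) and (iv) give
\begin{equation}
\label{basic}
y\geq d-2\eta\geq d',\qquad z_a\geq d-3\eta\geq d'\quad\text{for every hidden }a .
\end{equation}
If the pilot misjudges the feasibility of a hidden arm $a$, then $Z_a^0\geq\Delta_c+\kappa y\geq\kappa(d+y)$. As $\kappa\geq\frac12$, in that case
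\begin{equation}
\label{costerr}
z_a\geq\kappa(d'+y).
\end{equation}

\medskip\noindent\textbf{A hidden arm repeats its error:}
Among the $u$ arms deactivated in phase $k\geq1$, some arm has error at most $\eta$ both in the pilot and in phase $k$. Its discrepancy is at most $2\eta$, and hence so is that of every arm remaining in $T\cup D$. By the triangle inequality,
\begin{equation}
\label{repeat}
Z^k_a\geq z_a\quad\text{if $a$ is still hidden at the end of phase $k$.}
\end{equation}
We next examine the weights of phase $k$ according to where the hidden arms lie at its start.

\medskip\noindent\textbf{Hidden arms on both sides:}
If $a\in D$ and $b\in T$ are hidden, then $\omega_a^k+\omega_b^k\geq1$ by~(\ref{psi}), and~(\ref{basic}) gives
\begin{equation}
\label{pair}
\omega_a^kz_a^2+\omega_b^kz_b^2\geq d'^2 .
\end{equation}

\medskip\noindent\textbf{Hidden arms in $D$ only:}
We claim that every hidden arm $a$ satisfies
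\begin{equation}
\label{single}
\omega_a^kz_a^2\geq d'^2 .
\end{equation}
The arm $a$ and all arms of $T$ are good, so $V$ has at most $m_k-1$ good arms. If $\theta$ is defined, one of the $m_k$ best audited feasible arms is therefore not good. Then $|A_f|>m$ and $\theta\leq\mu_{(m+1)}+\eta$. Lemma~\ref{lem:window}(ii) gives $\alpha\geq\mu_{(m)}-\eta$, so $p\geq d'$ and
\begin{equation}
\label{s}
s\geq\frac{d'}{d'+q}.
\end{equation}
Since $q\leq y$ and $d'\leq y$, we have $\min\{s,\frac12\}\geq d'/(d'+y)$. The latter also holds when $\theta$ is undefined. If the pilot finds $a$ infeasible, (\ref{single}) now follows from~(\ref{psi}) and~(\ref{costerr}).

Suppose instead that the pilot finds $a$ feasible. Its pilot rank exceeds $m+u$, and the arms of ranks $1,\dots,m+u$ all lie in $T\cup V$. So $V$ contains $m_k+u$ arms that the pilot finds feasible, and fewer than $u/2$ of them are infeasible. Hence $\theta$ is defined. Moreover,
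\[
\hat\mu^0(a)\leq\mu_{(m+1)}+\eta-q .
\]
For $q=0$ this is Lemma~\ref{lem:window}(iii), and for $q>0$ it follows from $\hat\mu^0(a)\leq\beta\leq\theta-q$. As $\mu(a)\geq\mu_{(m)}$, we obtain $z_a\geq d'+q$. Together with~(\ref{psi}) and~(\ref{s}), this proves~(\ref{single}).

\medskip\noindent\textbf{Hidden arms in $T$ only:}
We show that~(\ref{single}) holds here too. Now $D$ has no good arm, and the hidden arm $a\in T$ is not good.

If $|A_f|>m$, then $V$ has at least $m_k+1$ good arms, so $\theta$ is defined and $\theta\geq\mu_{(m)}-\eta$. Lemma~\ref{lem:window}(iii) gives $\beta\leq\mu_{(m+1)}+\eta$. If $|A_f|\leq m$, the same part of the lemma gives $\beta=-\infty$. Thus, whenever $\theta$ is defined, $q\geq d'$ and $1-s\geq d'/(d'+p)$. As before, $\min\{1-s,\frac12\}\geq d'/(d'+y)$ in all cases.

If $a$ is infeasible, (\ref{single}) follows from~(\ref{psi}) and~(\ref{costerr}). If $a$ is feasible, then $|A_f|>m$, $\mu(a)\leq\mu_{(m+1)}$, and
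\[
\hat\mu^0(a)\geq\mu_{(m)}-\eta+p .
\]
For $p=0$ this is Lemma~\ref{lem:window}(ii), and for $p>0$ it follows from $\hat\mu^0(a)\geq\alpha\geq\theta+p$. So $z_a\geq d'+p$, and~(\ref{single}) follows from $\omega_a^k\geq(1-s)^2$.

\medskip\noindent\textbf{An incorrect output forces a large deviation of two arms:}
For $1\leq k\leq J$, let $X_a^k=2N_a^k(Z_a^k)^2$ if $a$ is played in step 2.2 of phase $k$, where $N_a^k\geq Jn\omega_a^k$ is its number of plays there. Otherwise let $X_a^k=0$.

If no arm is hidden at the end, then $(V,m-|T|)$ is consistent and the output is $S^*$. Suppose that some arm $a$ is hidden at the end. Among the initially hidden arms on the opposite side, let $b$ be one that stays hidden longest. Let $r$ be the phase in which $b$ is deactivated, with $r=J+1$ if it never is. If the opposite side has no hidden arm initially, take any $b\neq a$ and $r=0$.

We apply~(\ref{repeat}) together with~(\ref{pair}) for $k<r$, and together with~(\ref{single}) for $k>r$. In every phase $k\neq r$ this yields $X_a^k+X_b^k\geq2Jnd'^2$. Hence
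\begin{equation}
\label{pay}
\sum_{k=1}^J(X_a^k+X_b^k)\geq\Bigl(1-\frac1J\Bigr)\Bigl(1-\frac4J\Bigr)^2x\geq\Bigl(1-\frac9J\Bigr)x .
\end{equation}

\medskip\noindent\textbf{Probability bound:}
We no longer assume $\xi$. Given the past, the sample sizes of a phase are fixed, and its samples are fresh and independent across arms. With $\lambda=1-1/J$, (\ref{hoeff}) bounds the conditional expectation of $e^{\lambda X_a^k}$ by $1+4\lambda/(1-\lambda)\leq4J$. By successive conditioning and Markov's inequality, a fixed pair of arms satisfies~(\ref{pay}) with probability at most
\[
(4J)^{2J}e^{-(1-10/J)x}\leq e^{-(1-11/J)x},
\]
where we used $x\geq J^5$. There are at most $K^2/2$ pairs.

It remains to bound $\Pr(\xi^c)$. Some audit has error above $\eta$ with probability at most $4Ke^{-2J^4n\eta^2}=4Ke^{-x}$. In each phase $k=0,\dots,J$, an arm that is played has $Z_a^k>\eta$ with conditional probability at most $4e^{-2n\eta^2}=4e^{-x/J^4}$. The integer $v=u/2$ satisfies $v\geq2J^4$ and
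\[
4eK/v\leq8eJ^4\leq e^{J/2}\leq e^{x/(2J^4)}.
\]
By~(\ref{many}), a phase has $v$ or more such arms with probability at most $e^{-vx/(2J^4)}\leq e^{-x}$. Thus $\Pr(\xi^c)\leq(4K+J+1)e^{-x}\leq\frac12K^2e^{-x}$.

The error probability is therefore at most $K^2e^{-(1-11/J)x}$, and~(\ref{x}) finishes the proof.
\end{IEEEproof}

\subsection{Lower Bounds}

Let $\tau=1/2$ and $d_c,d_r\in(0,1/2)$. Let $P^*(H)$ be the infimum, over all algorithms with budget $H$, of the worst error probability over instances with $\Delta_c\geq d_c$ and $\Delta\geq d_r$. The algorithms may be randomized and may depend on $d_c$ and $d_r$.

\begin{thm}
\label{thm:lower}
For all $K\geq2$, $1\leq m\leq K$, and $H\geq1$,
\begin{equation}
\label{lowc}
P^*(H)\geq\min\Biggl\{\frac12,\ \frac m4\exp\biggl(-\Bigl(\sqrt{\frac{8Hd_c^2}{(1-4d_c^2)K}}+\frac12\Bigr)^2\biggr)\Biggr\}.
\end{equation}
If $m<K$, then also
\begin{equation}
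\label{lowr}
\limsup_{H\to\infty}\frac1H\ln\frac1{P^*(H)}\leq\frac{2d_r^2}{(1-4d_r^2)M}.
\end{equation}
\end{thm}

\begin{IEEEproof}
We may assume that the algorithm makes exactly $H$ plays.

\medskip\noindent\textbf{The cost gap:}
Fix deterministic rewards. For $S\subseteq A$ with $|S|\leq m$, let $P_S$ be the law under Bernoulli costs with mean $\frac12-d_c$ on $S$ and $\frac12+d_c$ elsewhere. The solution is $S$, and $\Delta=\infty$. Suppose that the error probability is at most $\delta<1/2$ on all these instances.

Let $t=\min\{m-1,\lfloor K/2\rfloor\}$. For $|S|=t$, let $G_S$ be the event that the output is $S$, and put $F(S)=\sum_{a\in A}P_{S\triangle\{a\}}(G_S)$. Grouping the terms by instance gives
\[
\sum_{|S|=t}F(S)\leq\delta\Bigl[\binom K{t+1}+\binom K{t-1}\Bigr].
\]
So some $S$ satisfies
\begin{equation}
\label{F}
F(S)\leq\delta\Bigl(\frac{K-t}{t+1}+\frac t{K-t+1}\Bigr)\leq\frac{\delta K}{t+1}\leq\frac{2\delta K}m .
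\end{equation}

Let $\Lambda_a$ be the log-likelihood ratio of $P_S$ to $P_{S\triangle\{a\}}$, and let $\Lambda=\sum_a\Lambda_a$. Put $\ell=\ln\frac{1+2d_c}{1-2d_c}$, which satisfies $4d_c\leq\ell\leq4d_c/\sqrt{1-4d_c^2}$. Under $P_S$, whichever arm is played, the next increment of $\Lambda$ is $\pm\ell$ with probabilities $\frac12\pm d_c$. Hence $\Lambda$ is a sum of $H$ i.i.d.\ terms, with mean $2Hd_c\ell\leq H\ell^2/2$ and variance at most $H\ell^2$.

Since $P_S(G_S)\geq\frac12$, the Cauchy--Schwarz inequality gives
\[
E_S[\Lambda\mid G_S]=E_S[\Lambda]+\frac{\mathrm{Cov}_S(\Lambda,1_{G_S})}{P_S(G_S)}\leq\frac{H\ell^2}2+\sqrt H\,\ell .
\]
Two applications of Jensen's inequality, with $X=H\ell^2/(2K)$, now yield
\[
F(S)=E_S\Bigl[1_{G_S}\sum_ae^{-\Lambda_a}\Bigr]\geq KE_S\bigl[1_{G_S}e^{-\Lambda/K}\bigr]\geq\frac K2e^{-X-\sqrt{2X/K}}\geq\frac K2e^{-(\sqrt X+1/2)^2}.
\]
Comparison with~(\ref{F}) proves~(\ref{lowc}).

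\medskip\noindent\textbf{The reward gap:}
Let all costs be zero, and fix a set $B$ of $M+1$ arms. Under the reference law $P_0$, the rewards in $B$ are Bernoulli with mean $\frac12$. For $a\in B$ we define $P_a$ as follows. If $M=K-m$, the $m-1$ arms outside $B$ always pay $1$, and $P_a$ raises the mean of $a$ by $d_r$. Otherwise, the $K-m-1$ arms outside $B$ always pay $0$, and $P_a$ lowers the mean of $a$ by $d_r$. Each $P_a$ has $\Delta=d_r$, and the corresponding solutions $S_a$ are distinct.

The two least played arms of $B$ are each played at most $H/M$ times, and the output differs from $S_a$ for at least one of them. Hence, for some $a\in B$, the event $G$ that $a$ is played at most $H/M$ times and the output is not $S_a$ has $P_0(G)\geq1/(M+1)$.

The log-likelihood ratio of $P_0$ to $P_a$ is a sum of one term for each play of $a$. Under $P_0$ these terms are i.i.d.\ with mean $I=-\frac12\ln(1-4d_r^2)$ and a finite variance $\sigma^2$. By Kolmogorov's maximal inequality, all partial sums of at most $H/M$ terms are at most $HI/M+2\sigma\sqrt H$, except with probability at most $1/(4M)\leq1/(2M+2)$. Changing measure gives
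\[
P_a(G)\geq\frac1{2M+2}\exp\bigl(-HI/M-2\sigma\sqrt H\bigr).
\]
Since $I\leq2d_r^2/(1-4d_r^2)$, (\ref{lowr}) follows.
\end{IEEEproof}

\medskip
The instances above have tied means, which~\cite{chang} excludes. This makes no difference: for fixed $H$ the error probability is continuous in the Bernoulli parameters, and the ties can be broken without reducing the gaps below $d_c$ and $d_r$.

\begin{cor}
\label{cor}
Let $\tau=1/2$.
\begin{itemize}
\item[(a)] Let $\Gamma_0=\min\{8d_c^2/K,\,2d_r^2/M\}$, with the second term omitted if $m=K$. As $H\to\infty$, every limit point of $H^{-1}\ln(1/P^*(H))$ lies between
\[
\bigl(1-O(K^{-1/8})\bigr)\Gamma_0\qquad\text{and}\qquad\frac{\Gamma_0}{1-4\max\{d_c,d_r\}^2},
\]
where the implied constant is absolute.
\item[(b)] The least budget that guarantees error probability at most $\delta<1/2$ on all instances with $\Delta_{\min}\geq\Delta_0$ is
\[
(1+o(1))\,\frac{K\ln(m/\delta)}{16\Delta_0}
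\]
whenever $K\to\infty$, $m/\delta\to\infty$, and $\Delta_0\to0$.
\end{itemize}
\end{cor}

\begin{IEEEproof}
For (a), combine Theorem~\ref{thm:lower} with Theorem~\ref{thm:asar} for $J=\lfloor(K/2)^{1/8}\rfloor$. The values of $K$ with $J<40$ are absorbed in the implied constant. In (b), necessity is~(\ref{lowc}) with $d_c^2=2\Delta_0$ and $d_r=2d_c$. Sufficiency follows from Theorem~\ref{thm:wsar} and~(\ref{W}), on choosing $j\leq R$ with $j\to\infty$ and $j=o(\ln(m/\delta))$.
\end{IEEEproof}

\section{Concluding Remarks}
\label{sec:conc}

The upper bounds use the distributions only through~(\ref{hoeff}), so they hold for sub-Gaussian rewards and costs with variance proxy $1/4$. For Gaussian arms of variance $1/4$, the proof of Theorem~\ref{thm:lower} goes through with $\ell=4d_c$ and $I=2d_r^2$, once the cost means are placed relative to $\tau$ and the arms outside $B$ are placed far away. The factors $1-4d_c^2$ and $1-4d_r^2$ then disappear. In that model, (\ref{gamma}) is the minimax rate to first order in $K$ for every threshold and all gaps.

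Our bounds, like~(\ref{chang}), depend only on the smallest gaps, but they can be combined with any gap-dependent guarantee. Run one of our algorithms and any other algorithm on disjoint parts of the budget. If their outputs $S_1$ and $S_2$, each of size at most $m$, differ, pick one arm from each of $S_1\setminus S_2$ and $S_2\setminus S_1$ that is nonempty, and play each picked arm $N$ times. Return the set containing the best empirically feasible picked arm, or the smaller set if there is no such arm. If either output is correct and the new errors are below $\epsilon$, this returns $S^*$. The error probability is thus at most the product of those of the two algorithms, plus $8e^{-2N\epsilon^2}$.

The optimality proved here is of first order in $K$. The constants in Theorem~\ref{thm:asar} are very large, and for moderate $K$ the relevant guarantee is Theorem~\ref{thm:wsar}. It would be interesting to find a practical algorithm that gains the factor $K/M$, and to determine the exact minimax rate for fixed $K$ and general $m$.

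\end{document}
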